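# Limits of Admissible Algorithms in Distributed Clustering: A Sharp Threshold at Separation √6

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantee of Armacki and Kar for distributed K-means++ requires an $\alpha$-admissible algorithm at the server. For a suitable choice of hyperparameters, such an algorithm returns any given clustering whose means are more than $\alpha$ times the largest cluster radius apart. We determine how much information these hyperparameters must carry, by counting how many such $K$-clusterings one dataset in $\mathbb R^p$ can have. For fixed $\alpha$, any $p\ge2$ and sufficiently large $K$, the worst-case number of bits is $\Theta(K\min\{p,\log K\})$ if $2<\alpha<\sqrt6$, and $\Theta(K)$ if $\sqrt6<\alpha<4$. At $\alpha=\sqrt6$ we prove a lower bound of $\Omega(K\log\log K)$ for $p\ge\log K$, and leave the exact order open. Thus $\mathcal O(K)$ bits suffice uniformly in the dimension if and only if $\alpha>\sqrt6$. For fixed $\alpha>\sqrt6$, a randomized method lists all such clusterings of $N$ points in $2^{\mathcal O(K)}Np$ operations, with no condition on cluster sizes.**

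***Index Terms*—clustering, client-server, admissibility, separability, list clustering, lower bounds**

## I. Introduction

In one-shot distributed clustering, every user sends a short summary of its data to a server, which then clusters the summaries. Armacki and Kar [1] analyze such a scheme, with K-means++ seeds [2] as the summaries. Their mean-squared error bound assumes that populations of radius $R$ have means at least $2(\alpha+1)R$ apart, where $\alpha$ is the *admissibility* constant of the server's algorithm. For the algorithms they discuss, $\alpha$ is of order $\sqrt{mK}$ or $mK$, with $m$ users and $K$ populations. Lowering $\alpha$ is therefore a direct way to strengthen their result.

Farthest-first traversal [3] already achieves $\alpha=4$. Smaller values are also allowed by the definition of admissibility, because it only asks that *some* hyperparameter value produce the desired clustering. This has a price. If a dataset has many sufficiently separated clusterings, the hyperparameters must say which one is wanted, and the server must obtain that information from somewhere. We determine this price and show that it changes abruptly at $\alpha=\sqrt6$.

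**Literature review.** Two lines of work are relevant.

*a) Admissible algorithms:* Separability and admissibility were introduced in [4]. That work verifies admissibility of spectral K-means and convex clustering for large $\alpha$, and [1] applies these results to pooled seeds. Both papers use the notions as sufficient conditions for recovery.

*b) Counting and listing clusterings:* Balcan, Blum and Vempala [5] proposed measuring a clustering property by the length of the list needed to capture all clusterings that have it. Daniely, Linial and Saks [6] use sampling to bound the number of stable clusterings in terms of the smallest cluster mass. Sampling also underlies the K-means approximation schemes in [7]–[9], with [9] producing lists of size $2^{\mathcal O(K\log K)}$ at fixed accuracy.

The closest work is that of Deshpande, Louis and Singh [10] on center proximity, a property implied by $\alpha$-separability for $\alpha>2$. They find the best balanced center-proximal clustering in time $2^{\mathrm{poly}(K)}Np$. They also show that the vertices of a simplex have $K^{\Omega(K)}$ center-proximal clusterings. In that example the distance between means is at most $\sqrt2$ times the radius. We know of no published superexponential lower bound for any $\alpha>2$, and of no published dimension-free $2^{\mathcal O(K)}$ upper bound for any $\alpha<4$.

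**Contributions.** For each fixed $\alpha<\sqrt6$, we construct datasets in dimension at most $\log K$ that have $K^{\Omega(K)}$ different $\alpha$-separable clusterings. For $\alpha>2$ this is optimal up to the constant in the exponent. A second construction remains superexponential at $\alpha=\sqrt6$. We then prove that no construction can pass this value: for fixed $\alpha>\sqrt6$, every dataset has at most $2^{\mathcal O(K)}$ such clusterings, whatever its size and dimension. Finally, we transfer the lower bounds to servers that observe K-means++ seeds, for populations on at most two points and local sample sizes tending to infinity.

**Paper organization.** Section II turns admissibility into a counting problem. Section III gives the listing method, Section IV contains the constructions and proofs, and Section V closes with an open question.

**Notation.** We write $[N]=\{1,\dots,N\}$, and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Logarithms are in base 2 unless another base is shown. Constants in asymptotic notation depend only on $\alpha$.

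## II. Problem Setup

In the model of [1], each of $K\ge2$ populations lies within distance $R$ of its mean, and the means are at least $r>\sqrt6R$ apart. Each of $m$ users draws $n$ independent samples from every population and sends $K$ seeds, chosen by K-means++, to the server. The requirement on the server is stated for arbitrary datasets, as follows.

A dataset is a finite family $\{x_i\}_{i\in[N]}$ in $\mathbb R^p$, with repetitions allowed. A $K$-clustering is an unordered partition $\{A_k\}_{k\in[K]}$ of $[N]$ into nonempty sets. Its means are $\mu_k=|A_k|^{-1}\sum_{i\in A_k}x_i$, and its radius is $\max_k\max_{i\in A_k}\|x_i-\mu_k\|$.

**Definition 1** ([1], [4])**.** *A clustering of radius $R$ is* $\alpha$-separable *if $\|\mu_k-\mu_l\|>\alpha R$ for all $k\ne l$.*

The next definition is that of [1], [4], with the length of the hyperparameter made explicit.

**Definition 2.** *Fix $K$ and $p$. A deterministic algorithm $\Xi$ is* $\alpha$-admissible with $b$ bits *if, on every dataset in $\mathbb R^p$, each $\alpha$-separable $K$-clustering is the output of $\Xi(\eta)$ for some $\eta\in\{0,1\}^b$.*

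Let $L(K,p,\alpha)$ be the supremum, over datasets in $\mathbb R^p$, of the number of $\alpha$-separable $K$-clusterings. It is nonincreasing in $\alpha$. When it is finite, the smallest possible $b$ is exactly
$$\lceil\log L(K,p,\alpha)\rceil .$$
Indeed, different clusterings need different values of $\eta$. Conversely, an algorithm can enumerate the separable clusterings and use $\eta$ as an index. Real-valued hyperparameters do not remove the obstacle, since they must still produce $L(K,p,\alpha)$ distinct outputs on some dataset.

## III. Proposed Method

Our main upper bound comes from a randomized method that returns each separable clustering with probability at least $2^{-\mathcal O(K)}$. Like [8], it estimates means from small samples and discards the points they explain. It saves a factor of $\log K$ in the exponent by guessing many clusters at once, and only among mutually compatible choices.

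**Definition 3.** *A* $(t,\beta,s)$-packing *of points $y_1,\dots,y_\nu$ is a possibly empty family of disjoint $t$-element subsets of $[\nu]$, called blocks, with two properties. Each point of a block is within distance $s$ of the block's mean, and the means of distinct blocks are at least $\beta s$ apart.*

To find the scale $s$, we use farthest-first traversal [3]. Start from any data point $z_1$, and let $z_{j+1}$ be a data point farthest from $\{z_1,\dots,z_j\}$. Let $g$ be the distance from $z_{K+1}$ to $\{z_1,\dots,z_K\}$. Then every data point is within $g$ of $\{z_1,\dots,z_K\}$, and $z_1,\dots,z_{K+1}$ are pairwise at least $g$ apart.

For $2<\alpha<4$ and $0<\varepsilon\le(\alpha-2)/20$, set
$$\beta=\alpha-10\varepsilon,\qquad t=\lceil2/\varepsilon^2\rceil,\qquad \mathcal S=\Big\{\tfrac g2(1+\varepsilon)^j:\ j=1,\dots,1+\big\lceil\log_{1+\varepsilon}\tfrac8{\alpha-2}\big\rceil\Big\}. \tag{1}$$
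Algorithm 1 uses $\varepsilon=(\alpha-\sqrt6)/20$, which gives $\beta>\sqrt6$.

**Algorithm 1** Sampling a separable clustering

**Require:** Dataset, number of clusters $K$, and $\alpha\in(\sqrt6,4)$.

1. Compute $g$. If $g=0$, group equal points and go to step 4.
2. Choose $s\in\mathcal S$ uniformly, and set $U=[N]$.
3. While $U\neq\emptyset$:
   - Draw an integer $M\ge1$ with $\mathbb P(M=j)=2^{-j}$. Abort if the integers drawn so far sum to more than $6K$.
   - Sample $tM$ points independently and uniformly from those indexed by $U$.
   - Choose one of the $(t,\beta,s)$-packings of the sample uniformly.
   - For each block mean $c$, form the cluster $\{i\in U:\|x_i-c\|\le s\}$ and remove it from $U$.
4. Return the result if it is an $\alpha$-separable $K$-clustering, and abort otherwise.

## IV. Theoretical Analysis

Our lower bounds are built from clusters of two points.

**Definition 4.** *An* $\alpha$-pair system *of size $k$ and rate $\lambda$ is a set of $2k$ distinct points together with at least $2^{\lambda k}$ perfect matchings of that set. All matched pairs must have the same length $2R$, and the midpoints within each matching must be more than $\alpha R$ apart.*

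Given such a system in $\mathbb R^p$ with $k\le K$ and $\lambda\ge0$, place $\lfloor K/k\rfloor$ translates of it far apart. Add $K-k\lfloor K/k\rfloor$ distant singletons. Every choice of one matching per translate is an $\alpha$-separable $K$-clustering, so
$$\log L(K,p,\alpha)\ge\lambda k\lfloor K/k\rfloor\ge\lambda K/2. \tag{2}$$

**Lemma 1.** *There are $\alpha$-pair systems with the following parameters.*

*(a) If $2<\alpha<\sqrt6$, there is an integer $Q=Q(\alpha)$ such that, for every integer $w\ge1$, a system in $\mathbb R^{Qw}$ has size at most $2^{Qw}$ and rate $w-148$.*

*(b) If $d\ge1$ is an integer and $\alpha^2<6+3/d$, a system in $\mathbb R^{2d}$ has size at most $2^{2d}$ and rate $\log((d+1)/e)$.*

*(c) If $\alpha<4$, a system in $\mathbb R^2$ has size $k=k(\alpha)$ and rate $1/k$.*

*Proof.* (a) We apply the deletion method [11] to a random subset of a cube. Put $\gamma=(6-\alpha^2)/4>0$, and choose an integer $Q\ge2$ with $Q^\gamma\ge272$. Split the coordinates of $\{0,1\}^{Qw}$ into $w$ segments of length $Q$. Join two vertices if they differ in exactly one coordinate of every segment. This graph has degree $Q^w$, and its edges have length $\sqrt w$.

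For edges $f=\{x,y\}$ and $f'=\{x',y'\}$, let
$$\Delta(f,f')=\|x+y-x'-y'\|^2 .$$
Say that they *conflict* if they are vertex-disjoint and $\Delta(f,f')\le\alpha^2w$. In a matching without conflicts, the midpoints are more than $\alpha\sqrt w/2$ apart, as required.

We first count the conflicts of a fixed edge $f$. The sum of $Q^{-\Delta/4}$ over ordered adjacent pairs $(x',y')$ factorizes over the segments. In one segment there are two cases.

- The edges flip the same coordinate. The contribution to $\Delta$ is $4h$, where $h$ counts the disagreements between $x$ and $x'$ in the other $Q-1$ coordinates.
- The edges flip different coordinates. The contribution is $2+4h$, where $h$ counts the disagreements in the other $Q-2$ coordinates.

Each factor therefore equals
$$2(1+1/Q)^{Q-1}+4(Q-1)Q^{-1/2}(1+1/Q)^{Q-2}\le e(2+4\sqrt Q)\le17\sqrt Q .$$
Hence $f$ conflicts with at most $(17\sqrt Q\,Q^{\alpha^2/4})^w=(17Q^{2-\gamma})^w$ edges.

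Now keep each vertex independently with probability $(2/Q)^w$, and put $T=2^w$. An edge survives if both its endpoints are kept. Call a surviving edge *good* if it conflicts with no surviving edge and meets at most $8T$ other surviving edges.

Given that $f$ survives, the expected number of surviving edges that conflict with it is at most $(68Q^{-\gamma})^w\le1/4$. The expected number of other surviving edges that meet it is at most $2T$. By Markov's inequality, $f$ is good with conditional probability at least $1/2$.

Let $V$ be the number of kept vertices and $G$ the number of good edges. The expected number of surviving edges is $T\,\mathbb E[V]/2$, so $\mathbb E[G]\ge T\,\mathbb E[V]/4$. Fix an outcome with $G>TV/8$. In particular, $V\ge2$.

Let $k=\lceil V/144\rceil$, and select $k$ disjoint good edges one at a time. Each selection excludes at most $9T$ good edges, so at least $G-9T(k-1)\ge TV/16$ choices remain at every step. This gives at least
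$$(TV/16)^k/k!\ge(T/16)^k$$
matchings without conflicts. They have at most $2^V\le2^{144k}$ possible vertex sets, so at least $2^{(w-148)k}$ of them share one vertex set. Finally, $k\le V\le2^{Qw}$.

(b) Take the vectors in $\{0,1\}^{2d+1}$ with $d$ or $d+1$ ones, and join those that differ in one coordinate. This bipartite graph is $(d+1)$-regular, with $k=\binom{2d+1}{d}\le2^{2d}$ vertices on each side. A doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k$ [12], [13]. The graph therefore has at least $((d+1)/e)^k$ perfect matchings.

Consider two vertex-disjoint edges, and define $\Delta$ and $h$ as above. If the edges flip the same coordinate, their lower endpoints are distinct and have equal weight, so $\Delta\ge8$. Otherwise $\Delta=2+4h$. Here $h\ge1$, since perpendicular sides of one square share a vertex. Thus $\Delta\ge6$ in both cases.

Project the vertices orthogonally onto the hyperplane of vectors with coordinate sum zero. They remain distinct. Distances between midpoints are unchanged, because all midpoints have the same coordinate sum. The squared edge length falls to $2d/(2d+1)$. The squared ratio of midpoint distance to radius is therefore at least $6(2d+1)/(2d)=6+3/d$.

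(c) This case is elementary. The sides of a regular $2k$-gon with side length $2R$ form two perfect matchings. In each, the closest midpoints are $4R\cos^2(\pi/(2k))$ apart, which exceeds $\alpha R$ for large $k$. □

The constant in parts (a) and (b) has a simple origin. Along a path of three mutually orthogonal edges of length 2, the midpoints of the first and last edges are $\sqrt{1+4+1}$ apart. The next lemma shows that any fixed larger separation rules out superexponentially many choices, for blocks of any size.

**Lemma 2.** *Let $\beta>\sqrt6$ and $\delta=(\beta^2-6)/10$. For all $t\ge1$ and $s>0$, any $\nu$ points in any dimension have at most $2^{(3+12/\delta^2)\nu}$ different $(t,\beta,s)$-packings.*

*Proof.* Rescale so that $s=1$, and put $\Lambda=12/\delta^2$. There are $2^\nu$ possibilities for the set $W$ of indices covered by a packing. Fix $W$, and let $\mathcal F$ be the family of packings covering exactly $W$. We may assume that $\mathcal F$ is nonempty, and must show $|\mathcal F|\le2^{(2+\Lambda)\nu}$.

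For $B\in\mathcal F$ and $i\in W$, let $c_i(B)$ be the mean of the block containing $i$.

*Step 1: an extremal subfamily.* For nonempty $\mathcal G\subseteq\mathcal F$, let $\rho_i(\mathcal G)$ be the squared radius of the smallest ball containing $\{c_i(B):B\in\mathcal G\}$. All these means are within distance 1 of $y_i$, so $\rho_i(\mathcal G)\le1$. Choose $\mathcal G$ to maximize
$$|\mathcal G|\,2^{-\Lambda\sum_{i\in W}\rho_i(\mathcal G)} .$$
This is a geometric analogue of passing to a spread subfamily, as in [14]. Comparing $\mathcal G$ with $\mathcal F$ gives
$$|\mathcal F|\le2^{\Lambda\nu}|\mathcal G|. \tag{3}$$

Let $a_i$ be the center of the $i$-th smallest ball for $\mathcal G$. Draw $B$ uniformly from $\mathcal G$, and write $c_i=c_i(B)$ and $Z_i=c_i-a_i$. Then $\|Z_i\|\le1$. We claim that, for any $I\subseteq W$ and any fixed vectors $u_j$ of norm at most 1,
$$\mathbb P\big(\langle Z_j,u_j\rangle\ge\delta\text{ for all }j\in I\big)\le2^{-12|I|}. \tag{4}$$

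Let $\mathcal E\subseteq\mathcal G$ be the event in (4), and suppose it is nonempty. On $\mathcal E$, every $j\in I$ satisfies
$$\|c_j-(a_j+\delta u_j)\|^2\le\rho_j(\mathcal G)-2\delta^2+\delta^2 .$$
Thus $\rho_j(\mathcal E)\le\rho_j(\mathcal G)-\delta^2$ for $j\in I$, and the other radii do not increase. Maximality gives $|\mathcal E|\,2^{\Lambda\delta^2|I|}\le|\mathcal G|$, which is (4).

*Step 2: each index has few possible partners.* Fix $i\in W$. Let $J_i$ be the union of the blocks containing $i$, over all packings in $\mathcal G$, and put $D=|J_i|$. Suppose, for a contradiction, that $D\ge2t$.

For each $j\in J_i$, some packing in $\mathcal G$ has $c_i=c_j$, so $\|a_i-a_j\|\le2$. The vectors
$$u_j=(a_i-a_j)/2,\qquad v_j=(a_j-c_i)/3$$
therefore have norm at most 1. The vector $u_j$ is fixed, while $v_j$ depends only on the block of $B$ containing $i$.

At least $D/2$ indices $j\in J_i$ lie outside that block. For each of them,
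$$\begin{aligned}\beta^2\le\|c_i-c_j\|^2&=\|a_i-a_j\|^2+\|Z_i\|^2+\|Z_j\|^2+4\langle Z_i,u_j\rangle+6\langle Z_j,v_j\rangle\\&\le6+4\langle Z_i,u_j\rangle+6\langle Z_j,v_j\rangle .\end{aligned}$$
Since $\beta^2=6+10\delta$, one of the two inner products is at least $\delta$. Hence, for every $B$, at least one of the following events occurs:

- (I) $\langle Z_i,u_j\rangle\ge\delta$ for at least $D/4$ indices $j\in J_i$;
- (II) $\langle Z_j,v_j\rangle\ge\delta$ for at least $D/4$ indices $j\in J_i$.

By (4) with $I=\{i\}$, each inequality in (I) has probability at most $2^{-12}$. Markov's inequality gives $\mathbb P(\mathrm I)\le2^{-10}$.

For (II), take a union bound over the block containing $i$ and over the set of indices satisfying the inequality. Both are subsets of $J_i$, so there are at most $2^{2D}$ choices. Each choice fixes the vectors $v_j$, and (4) bounds its probability by $2^{-3D}$. Thus $\mathbb P(\mathrm{II})\le2^{-D}\le1/4$.

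The two probabilities sum to less than 1, which is a contradiction. Therefore $|J_i|<2t$ for every $i\in W$.

*Step 3: counting.* Describe a member of $\mathcal G$ by repeatedly naming the block of the smallest index $i\in W$ not yet assigned. That block is a subset of $J_i$, and there are at most $\nu/t$ blocks. Hence $|\mathcal G|\le(2^{2t})^{\nu/t}=2^{2\nu}$, and (3) completes the proof. □

To pass from packings to arbitrary clusterings, we check that approximate means identify clusters exactly. For $\alpha>2$, points in different clusters are more than $(\alpha-2)R$ apart, so equal points always share a cluster. If $g=0$, there are at most $K$ distinct points, and grouping equal points is the only candidate. We therefore assume $g>0$ from now on.

**Lemma 3.** *Use the parameters in (1), and consider an $\alpha$-separable $K$-clustering of radius $R$. Then $g/2\le R\le4g/(\alpha-2)$. Moreover, some $s\in\mathcal S$ has the following two properties. Whenever $\|c_k-\mu_k\|\le\varepsilon R$, we have $A_k=\{i:\|x_i-c_k\|\le s\}$. Any two such points $c_k,c_l$ with $k\ne l$ are at least $\beta s$ apart.*

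*Proof.* Two of $z_1,\dots,z_{K+1}$ share a cluster, so $g\le2R$.

If $(\alpha-2)R\ge g$, every data point shares a cluster with its nearest point among $z_1,\dots,z_K$. Each cluster then contains exactly one of these $K$ points and lies within distance $g$ of it, so $R\le2g$. In either case,
$$R\le\max\{2,1/(\alpha-2)\}\,g\le4g/(\alpha-2).$$

It follows that some $s\in\mathcal S$ satisfies $(1+\varepsilon)R\le s\le(1+\varepsilon)^2R$. For this $s$,
$$\|c_k-c_l\|>(\alpha-2\varepsilon)R\ge(\alpha-2\varepsilon)(1-2\varepsilon)s\ge\beta s .$$
Points of $A_k$ are within $(1+\varepsilon)R\le s$ of $c_k$. All other points are at distance more than $(\alpha-1-\varepsilon)R\ge(\beta-1)s>s$ from $c_k$. □

We can now state the main result.

**Theorem 1.** *Fix $\alpha\in(2,4)$. Let $p\ge2$, let $K$ be sufficiently large in terms of $\alpha$, and put $q=\min\{p,\log K\}$.*

*(i) If $\alpha<\sqrt6$, then $\log L(K,p,\alpha)=\Theta(Kq)$.*

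*(ii) If $\alpha=\sqrt6$, then $\log L(K,p,\alpha)$ is $\Omega(K\log q)$ and $\mathcal O(Kq)$.*

*(iii) If $\alpha>\sqrt6$, then $\log L(K,p,\alpha)=\Theta(K)$. Moreover, with probability at least $1/2$, independent runs of Algorithm 1 list all $\alpha$-separable $K$-clusterings of an $N$-point dataset in $2^{\mathcal O(K)}Np$ arithmetic operations.*

Three remarks precede the proof.

**Remark 1.** *Theorem 1 shows how far the condition $r\ge2(\alpha+1)R$ of [1] can be relaxed by substituting a better admissible algorithm. With $\mathcal O(K)$ bits of hyperparameters and unrestricted dimension, every fixed $\alpha>\sqrt6$ is attainable. No $\alpha\le\sqrt6$ is attainable with that many bits, even with unlimited computation. The constant $\sqrt6$ also appears in Assumption 2 of [1]. There it comes from a triangle-inequality estimate for K-means++, and the agreement appears to be coincidental.*

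**Remark 2.** *For $\alpha\ge4$, all distances within clusters are smaller than all distances between clusters, so farthest-first traversal recovers the clustering and $L=1$. For $\alpha<2$, there is no bound independent of $N$. To see this for $K=2$, place any number of points at $0$ and sufficiently many at each of $-1$ and $1$. The points at $0$ can then be assigned to the two sides arbitrarily.*

**Remark 3.** *The proof gives $\log L\le C_0(\alpha-\sqrt6)^{-4}K$ in part (iii), with $C_0$ an absolute constant. By Lemma 1(b) and (2), any dimension-free coefficient of $K$ must grow at least as fast as a multiple of $\log(1/(\alpha-\sqrt6))$ as $\alpha$ decreases to $\sqrt6$.*

*Proof of Theorem 1.* *Lower bounds.* Lemma 1(c) and (2) give $\log L=\Omega(K)$. This proves the lower bound in (iii), and those in (i) and (ii) whenever $q$ is bounded in terms of $\alpha$.

For (i), suppose $q\ge300Q$, and apply Lemma 1(a) with $w=\lfloor q/Q\rfloor$. The system fits in $\mathbb R^p$, has size at most $K$, and has rate at least $q/(2Q)$. By (2), $\log L\ge Kq/(4Q)$.

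For (ii), suppose $q\ge30$, and apply Lemma 1(b) with $d=\lfloor q/2\rfloor$. The system again fits in $\mathbb R^p$ and has size at most $K$. Its rate is at least $\log(q/(2e))\ge\frac12\log q$, so $\log L\ge\frac14K\log q$.

*Upper bounds in (i) and (ii).* These use standard arguments [6]–[8]. Take $\varepsilon=(\alpha-2)/20$. The mean $c$ of $t$ independent uniform samples from $A_k$ satisfies $\mathbb E\|c-\mu_k\|^2\le R^2/t$. For any $\varepsilon$, the choice of $t$ in (1) therefore gives
$$\mathbb P(\|c-\mu_k\|\le\varepsilon R)\ge1/2. \tag{5}$$

Choose $s\in\mathcal S$ uniformly and repeat the following $K$ times: sample $t$ of the remaining points, and remove as a cluster the points within distance $s$ of their mean. Fix an $\alpha$-separable clustering. Its largest remaining cluster always holds at least a $1/K$ fraction of the remaining points. By (5) and Lemma 3, the procedure produces this clustering with probability at least $|\mathcal S|^{-1}(2K^t)^{-K}$. Different outputs are disjoint events, so $\log L=\mathcal O(K\log K)$.

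For the dependence on $p$, note that every mean is within $R+g\le6g/(\alpha-2)$ of $\{z_1,\dots,z_K\}$. The union of these $K$ balls has an $(\varepsilon g/2)$-net of at most $KC_1^p$ points, where $C_1=1+24/(\varepsilon(\alpha-2))$. By Lemma 3, a clustering is determined by $s$ and a $K$-element subset of the net. Hence $L\le|\mathcal S|(eC_1^p)^K$, and $\log L=\mathcal O(Kp)$.

*Upper bound in (iii).* Take $\varepsilon=(\alpha-\sqrt6)/20$ and fix an $\alpha$-separable clustering. We bound from below the probability that Algorithm 1 returns it.

Order the clusters by nonincreasing size and divide them into consecutive batches. Let $N_j$ be the number of points outside the first $j-1$ batches. Batch $j$ is the shortest initial sequence of the remaining clusters that contains at least $N_j/2$ points. Let $k_j$ be its number of clusters, let $\tau_j$ be the size of its last cluster, and put $M_j=\lceil N_j/\tau_j\rceil$. After the last batch, set $N_j=k_j=0$.

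Minimality of batch $j$ gives $N_j<2\tau_j+2N_{j+1}$. The next batch contains at least $N_{j+1}/2$ points, in clusters of size at most $\tau_j$, so $N_{j+1}\le2k_{j+1}\tau_j$. Therefore
$$M_j\le2+4k_{j+1},\qquad\sum_jM_j\le6K. \tag{6}$$

Suppose the algorithm has chosen the scale given by Lemma 3, and its first $j-1$ rounds have removed exactly the first $j-1$ batches. In round $j$, it draws $M=M_j$ with probability $2^{-M}$.

Every cluster in batch $j$ holds at least a $1/M$ fraction of $U$. The uniform distribution on $U$ is thus an equal-weight mixture of $M$ distributions, of which $k_j$ are uniform on these clusters. Generate each sample by first choosing one of the $M$ components. All components are chosen exactly $t$ times with probability
$$\frac{(tM)!}{(t!)^M M^{tM}}\ge e^{-tM}.$$

Condition on any such choice of components. By (5), with probability at least $2^{-M}$, each of the $k_j$ relevant groups of $t$ samples has its mean within $\varepsilon R$ of its cluster mean. By Lemma 3, these groups then form a $(t,\beta,s)$-packing, and selecting it recovers exactly the clusters of batch $j$. By Lemma 2, it is selected with probability at least $2^{-(3+12/\delta^2)tM}$.

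Round $j$ therefore succeeds with probability at least $2^{-C_2M_j}$, where $C_2=2+(5+12/\delta^2)t$. By (6), the algorithm does not abort along these choices. It returns the fixed clustering with probability at least
$$|\mathcal S|^{-1}2^{-6C_2K}\ge2^{-CK},\qquad C=\lceil6C_2+\log|\mathcal S|\rceil .$$
Different outputs are disjoint events, so $L\le2^{CK}$.

*Running time.* Every subfamily of a packing is a packing. A depth-first search that adds blocks in order of their smallest indices therefore visits each packing once, and tests at most $2^{tM}$ candidate blocks at each. By Lemma 2 and the limit $6K$ in step 3, one run takes $2^{\mathcal O(K)}Np$ operations. After $(CK+1)2^{CK}$ runs, the probability that some separable clustering has not appeared is at most $2^{CK}e^{-(CK+1)}<1/2$. □

The same constructions also limit a server that knows its input consists of K-means++ seeds.

**Corollary 1.** *Let $\alpha,p,K,q$ be as in Theorem 1. There are $\ell$ models, each consisting of $K$ populations of radius at most $R$ with means more than $\alpha R$ apart, where $\log\ell$ is $\Omega(Kq)$, $\Omega(K\log q)$ and $\Omega(K)$ in cases (i), (ii) and (iii), respectively. They have the following property.*

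*Fix any number $m$ of users and draw the true model uniformly. Give the server all $mK$ seeds, together with $b$ bits that may depend on both the model and the seeds. As the local sample size $n\to\infty$, every server rule identifies the model with probability at most $2^b/\ell+o(1)$.*

*Proof.* Take the dataset and the $\ell$ clusterings used in (2). Each clustering defines a model whose populations are uniform on its clusters. In every model, a user's empirical frequency converges almost surely to $1/(2K)$ at each paired point and to $1/K$ at each singleton.

The law of the K-means++ seeds is continuous in these frequencies at the limit, because at least $K$ distinct points have positive mass. Hence the joint laws of the $mK$ seeds under all $\ell$ models converge to one common law on a finite set.

For each value of the seeds and of its own randomness, the server can name at most $2^b$ models as the extra bits vary. Under the common law, the true model is independent of the seeds, so it is among these with probability at most $2^b/\ell$. □

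The two-point populations in Corollary 1 have standard deviation equal to their radius. They therefore do not meet the informal condition $\sigma_k\ll R_k$ in [1], although the proofs there do not use it. Theorem 1 concerns admissibility itself and is unaffected by this restriction.

## V. Conclusion

We measured the cost of lowering the admissibility constant in distributed clustering by counting separable clusterings. For fixed $\alpha$ and unrestricted dimension, their worst-case number is $K^{\Theta(K)}$ when $2<\alpha<\sqrt6$ and $2^{\Theta(K)}$ when $\sqrt6<\alpha<4$. A constant number of hyperparameter bits per cluster therefore suffices exactly when $\alpha>\sqrt6$. At $\alpha=\sqrt6$, the required number of bits lies between $\Omega(K\log\log K)$ and $\mathcal O(K\log K)$, and its exact order remains open.
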